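# Sharp Long-Time Asymptotics of Shape Design Problems for the Navier–Stokes Equations with Small and Large Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the optimal value $J_T^*$ of a time-averaged shape design problem for the Navier–Stokes equations with the value $J_s^*$ of the stationary problem. The known estimate is $J_T^*-J_s^*=O(T^{-1/2})$, for planar flows and small forces. We replace it by the expansion $J_T^*=J_s^*+\kappa/T+o(1/T)$, in two and three dimensions, and show that the order $1/T$ is optimal. Under energy stability the expansion holds for every family of open sets. For forces of arbitrary size and compact families of shapes, we characterize when it holds, provided that the target is generic and the optimal steady states are linearly stable. No stability is required of the competing shapes. We also identify $\kappa$ and the stationary optima selected as $T\to\infty$.

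**Key words.** Navier–Stokes equations, shape design, long-time behaviour, Leray–Hopf solutions, unique continuation

**AMS subject classifications.** 49Q10, 35Q30, 35B40, 76D55

## 1. Introduction

Shapes that guide a fluid are usually designed with a stationary model and then used with a flow that evolves in time. This practice is justified if the dynamic design problem is close to the stationary one for long time horizons. One would like to know how close the two problems are, and whether the comparison survives when the fluid is driven hard.

For the heat equation, G. Allaire, A. Münch and F. Periago [1] proved convergence of two-phase optimal designs. E. Trélat, C. Zhang and E. Zuazua [19] optimized the domain itself and bounded the gap between the optimal values by $c/\sqrt T$. The related turnpike property was studied by G. Lance, E. Trélat and E. Zuazua [13] for time-dependent shapes, and by S. Zamorano [21] for distributed control of planar flows.

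The closest work is that of J. S. H. Simon [17]. For the planar Navier–Stokes equations with a small force, he proved
$$|J_T^*-J_s^*|\le c\,(T^{-1}+T^{-1/2}),$$
and his computations show a decay close to $T^{-1}$ for large $T$. M. Hinze, C. Kahle and J. S. H. Simon [12] recently obtained the same bound for a phase-field model, again in the plane and for small forces. Two-term expansions of value functions are known for dissipative problems with time-dependent controls [4, 6]. In our problem the shape is fixed in time and cannot steer the flow, and no dissipativity inequality is given.

We prove the expansion $J_T^*=J_s^*+\kappa/T+o(1/T)$ in three settings. Each includes three-dimensional Leray–Hopf solutions.

1. If the steady states are uniformly energy stable, the expansion holds for any family of open sets (Theorem 5.2). This covers the hypotheses of [17].
2. Let the force be arbitrary and the family compact, and let the target lie outside countably many Lipschitz hypersurfaces. If the optimal steady states are linearly stable, the expansion holds if and only if $\liminf J_T^*\ge J_s^*$ and some admissible flow tends to an optimal steady state (Theorem 5.4).
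3. For arbitrary forces, it holds for all targets near a stable, attracting steady flow whose observation determines its shape (Theorem 5.5). We verify these conditions at arbitrarily large Reynolds numbers.

The first result rests on exponential decay. The other two need a different argument, because competing shapes may carry flows that never settle. We show that every nearly optimal flow becomes almost stationary in the observed region. Unique continuation then forces it, within a bounded time, into a neighbourhood of a stable steady state.

Several tools are borrowed. The relative energy method is due to J. Serrin [16], and unique continuation to C. Fabre and G. Lebeau [7, 8]. Proposition 4.4 is a version of the linearization principle (see D. Sattinger [15]) that is uniform in the shape. Deducing uniqueness of optimal averages from generic differentiability is an idea familiar from ergodic optimization; compare R. Mañé [14]. Selection by the next term of an expansion follows G. Anzellotti and S. Baldo [3].

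Section 2 formulates the problems. Section 3 treats the state equations, and Section 4 their dependence on the shape. The main results are proved in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2. Shape design problems

Let $d\in\{2,3\}$, and let $\omega\subset\mathcal D\subset\mathbb R^d$ be nonempty bounded open sets. Let $\mathcal O$ be a nonempty family of open sets $\Omega$ with $\omega\subset\Omega\subset\mathcal D$. Fix $\nu>0$, $\gamma\ge0$ and $f,u_0\in L^2(\mathcal D;\mathbb R^d)$. In $\Omega\in\mathcal O$ we consider
$$\partial_tu-\nu\Delta u+\gamma(u\cdot\nabla)u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0,\tag{2.1}$$
and
$$-\nu\Delta v+\gamma(v\cdot\nabla)v+\nabla q=f,\qquad \nabla\cdot v=0,\qquad v|_{\partial\Omega}=0.\tag{2.2}$$

An *admissible flow* is a pair $(\Omega,u)$, where $u$ is a global Leray–Hopf solution of (2.1) with $u(0)=P_\Omega u_0$ and $P_\Omega$ is the Leray projection. A *steady pair* is a pair $(\Omega,v)$, where $v$ is a weak solution of (2.2). Its *profile* is $v|_\omega$.

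Give $Y=H^1(\omega;\mathbb R^d)$ the Hilbert norm
$$|y|_Y^2=\nu\big(\|y\|_{L^2(\omega)}^2+\|\nabla y\|_{L^2(\omega)}^2\big).$$
For a target $u_D\in Y$, put $\ell(u)=|u-u_D|_Y^2$. The two design problems are
$$J_T^*=\inf\{J_T(u):(\Omega,u)\text{ admissible}\},\qquad J_T(u)=\frac1T\int_0^T\ell(u(t))\,dt,\tag{2.3}$$
$$J_s^*=\inf\{\ell(v):(\Omega,v)\text{ a steady pair}\}.\tag{2.4}$$
A steady pair is *optimal* if $\ell(v)=J_s^*$. When $d=2$ and the force is small, the states are unique and these are the problems of [17].

We aim to find $c>0$ and $\kappa\in\mathbb R$ such that
$$|J_T^*-J_s^*|\le\frac cT\quad(T>0),\qquad\quad J_T^*=J_s^*+\frac\kappa T+o\Big(\frac1T\Big)\quad(T\to\infty).\tag{2.5}$$

For large forces we use the following compactness condition.

**(C)** The members of $\mathcal O$ are connected Lipschitz domains. Every sequence in $\mathcal O$ has a subsequence $(\Omega_n)$ and a limit $\Omega\in\mathcal O$ such that $|\Omega_n\triangle\Omega|\to0$ and each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$.

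**Remark 2.1.** The connected open sets between $\omega$ and $\mathcal D$ that have the $\varepsilon$-cone property, for a fixed $\varepsilon$, satisfy (C); see [5] and [11, Theorem 2.4.10]. Connectedness passes to the limit because the closures converge in the Hausdorff distance. The compactness invoked in [17] requires such a uniform cone. Theorem 5.2 does not use (C), so it also covers the class of all $C^{1,1}$ domains considered there, whether or not the infima are attained.

## 3. Existence and rigidity of state solutions

Let $\mathcal V(\Omega)$ be the space of smooth solenoidal fields with compact support in $\Omega$. Let $H(\Omega)$ and $V(\Omega)$ be its closures in $L^2$ and $H^1$, so that $P_\Omega$ is the orthogonal projection onto $H(\Omega)$. Fields are extended by zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2$, and $c_P$ for the Poincaré constant of $\mathcal D$.

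The form $b(u,v,w)=((u\cdot\nabla)v,w)$ is antisymmetric in its last two arguments on $V(\Omega)$. Since $\|w\|_{L^4}^2\le c\|w\|^{1/2}\|\nabla w\|^{3/2}$ on $H_0^1(\mathcal D)$, there is $c_1$ independent of $\Omega$ with
$$2\gamma|b(w,v,w)|\le\nu\|\nabla w\|^2+c_1\|\nabla v\|^4\|w\|^2.\tag{3.1}$$

A *Leray–Hopf solution* is a weakly continuous $u:[0,\infty)\to H(\Omega)$ that belongs to $L^2_{\rm loc}([0,\infty);V(\Omega))$ and has two properties. First,
$$(u(t)-u(0),\varphi)=\int_0^t\big[\nu(u,\Delta\varphi)+\gamma b(u,\varphi,u)+(f,\varphi)\big]\qquad(\varphi\in\mathcal V(\Omega),\ t\ge0).\tag{3.2}$$
Second, for $s=0$ and almost every $s>0$,
$$\|u(t)\|^2+2\nu\int_s^t\|\nabla u\|^2\le\|u(s)\|^2+2\int_s^t(f,u)\qquad\text{for all }t\ge s.\tag{3.3}$$
We call $s$ a *good time* if (3.3) holds. In that case $u(s+\cdot)$ is again a Leray–Hopf solution. The steady states are the time-independent solutions.

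**Theorem 3.1.** *Let $\Omega\in\mathcal O$.*

*(i) Steady states and admissible flows exist. With $R$ independent of $\Omega$, $u$ and $t$,*
$$\|\nabla v\|\le c_P\|f\|/\nu,\qquad \|u(t)\|^2+\int_t^{t+1}\|\nabla u\|^2\le R.\tag{3.4}$$

*(ii) Let $s$ be a good time of a Leray–Hopf solution $u$. Let $v\in L^4(s,t;V(\Omega))\cap C([s,t];H(\Omega))$ be a weak solution of (2.1), for instance a steady state. Then $w=u-v$ satisfies*
$$\|w(t)\|^2+2\int_s^t\big[\nu\|\nabla w\|^2+\gamma b(w,v,w)\big]\le\|w(s)\|^2,\tag{3.5}$$
$$\|w(t)\|^2+\nu\int_s^t\|\nabla w\|^2\le\|w(s)\|^2\exp\Big(c_1\int_s^t\|\nabla v\|^4\Big).\tag{3.6}$$

*Proof.* These facts are classical. The Galerkin constructions of [18, Chapters II and III] need only the compactness of $V(\Omega)\subset H(\Omega)$, which holds for every bounded open set. Testing (2.2) with $v$ gives the first bound in (3.4).

For the second we use a form of Gronwall's lemma. Let $\alpha>0$, $\beta\ge0$, and let $g\ge0$ be measurable and locally bounded. Suppose $g(t)+\alpha\int_s^tg\le g(s)+\beta(t-s)$ for $s=0$ and almost every $s>0$, and all $t\ge s$. Then
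$$g(t)\le g(0)e^{-\alpha t}+\beta/\alpha.\tag{3.7}$$
Indeed, $\Gamma(t)=g(t)+\alpha\int_0^tg-\beta t$ satisfies $\Gamma(t)\le\Gamma(s)$ for those $s\le t$. Therefore
$$g(t)=\Gamma(t)+\beta t-\alpha\int_0^te^{-\alpha(t-s)}(\Gamma(s)+\beta s)\,ds\le\Gamma(t)e^{-\alpha t}+\beta/\alpha,$$
and $\Gamma(t)\le g(0)$. By (3.3) and the inequalities of Young and Poincaré, (3.7) applies to $g=\|u\|^2$. Using (3.3) once more bounds the gradient.

In (ii) we have $\partial_tu\in L^{4/3}(s,t;V^*)$ and $\partial_tv\in L^2(s,t;V^*)$. Mollification in time therefore justifies the energy equality for $v$ and the product rule
$$\tfrac d{dt}(u,v)=-2\nu(\nabla u,\nabla v)+\gamma b(w,v,w)+(f,u+v).$$
Combining these with (3.3) gives (3.5). Then (3.1) and Gronwall's lemma give (3.6). ∎

We use the following unique continuation theorem of Fabre [7], which extends [8]; see also [2].

**Lemma 3.2.** *Let $W\subset\mathbb R^d$ be open and connected, and let $I$ be a compact interval of positive length. Let $a\in L^\infty_{\rm loc}(W\times I;\mathbb R^d)$ and $Q\in C(I;L^r_{\rm loc}(W;\mathbb R^{d\times d}))$ with $r>d$. Suppose that $w\in L^2(I;H^1_{\rm loc}(W))$ and $\pi\in L^2_{\rm loc}(W\times I)$ solve*
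$$\partial_tw-\nu\Delta w+(a\cdot\nabla)w+Qw+\nabla\pi=0,\qquad\nabla\cdot w=0.$$
*If $w=0$ on $W'\times I$ for a nonempty open $W'\subset W$, then $w=0$ on $W\times I$.*

**Proposition 3.3.** *Let $\Omega\in\mathcal O$ be connected, and let $u$ be a Leray–Hopf solution with $u(0)\in V(\Omega)$. If $u(t)|_\omega$ is independent of $t\in[0,1]$, then $u(0)$ is a steady state.*

*Proof.* **1. Short-time regularity.** We follow Fujita and Kato [9]. Let $A$ be the Stokes operator, so that $D(A^{1/2})=V$. Interpolating $H\subset L^2$ and $V\subset L^6$ gives $D(A^{1/4})\subset L^3$. Hence
$$|b(x_1,x_2,\varphi)|\le c\|\nabla x_1\|\,\|\nabla x_2\|\,\|A^{1/4}\varphi\|.$$
Suppose $z'+\nu Az=g$ and $z(0)=0$. Testing with $A^{1/2}z$ and using $\|A^{1/2}z\|^2\le\|A^{1/4}z\|\|A^{3/4}z\|$ gives
$$\|z\|_{L^4(0,\tau;V)}\le c\|A^{-1/4}g\|_{L^2(0,\tau;H)}.$$
So the bilinear term of Duhamel's formula is bounded on $L^4(0,\tau;V)$, uniformly in $\tau$.

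The Stokes solution with data $(u(0),f)$ is bounded in $V$, hence small in $L^4(0,\tau;V)$ for small $\tau\le1$. The contraction principle yields a solution of (2.1) in this space. By (3.6) it equals $u$. In particular $\partial_tu\in L^2(0,\tau;V^*)$.

**2. The time derivative.** For $0<h<\tau/2$, put $w=u(\cdot+h)-u$. On $(0,\tau/2)$, (3.1) gives
$$\tfrac d{dt}\|w\|^2+\nu\|\nabla w\|^2\le c_1\|\nabla u\|^4\|w\|^2.$$
Multiply by $t^2\exp(-c_1\int_0^t\|\nabla u\|^4)$, and use
$$2t\|w\|^2\le\tfrac\nu2t^2\|\nabla w\|^2+\tfrac2\nu\|w\|_{V^*}^2.$$
Since $\int\|w\|_{V^*}^2\le ch^2$, the functions $tw/h$ are bounded in $L^\infty(H)\cap L^2(V)$. Thus $u\in C(I;V)$ and $\partial_tu\in L^\infty(I;H)$ for each compact interval $I\subset(0,\tau/2)$. The pressure, suitably normalized, lies in $L^\infty(I;L^2_{\rm loc})$.

**3. Unique continuation.** On $I$ the field $f-\partial_tu-\gamma(u\cdot\nabla)u$ is bounded in $L^{3/2}$. Interior Stokes regularity [10, Section IV.4] bounds $u$ in $W^{2,3/2}_{\rm loc}\subset W^{1,3}_{\rm loc}$. The same field is then bounded in $L^2_{\rm loc}$, so $u$ is bounded in $H^2_{\rm loc}$. Interpolation with $u\in C(I;V)$ gives $u\in C(I;W^{1,4}_{\rm loc})$.

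For small $h$, Lemma 3.2 applies to $w$ with $a=\gamma u(\cdot+h)$, $Qw=\gamma(w\cdot\nabla)u$ and $W'=\omega$. Hence $u$ is constant on $(0,\tau/2)$. By weak continuity, $u(0)$ is a steady state. ∎

Step 3 also shows that steady states belong to $H^2_{\rm loc}$. So Lemma 3.2 applies to the difference of two steady states.

## 4. Existence of shape solutions and uniform stability

Throughout this section we assume (C). Two Lipschitz domains that agree almost everywhere coincide. Hence $\rho(\Omega,\Omega')=|\Omega\triangle\Omega'|$ makes $\mathcal O$ a compact metric space. Moreover, if $\Omega_n\to\Omega$, each $\varphi\in\mathcal V(\Omega)$ lies in $\mathcal V(\Omega_n)$ for large $n$.

For Lipschitz $\Omega$, a solenoidal field in $L^2(\mathbb R^d)$ that vanishes almost everywhere outside $\Omega$ belongs to $H(\Omega)$. If it is also in $H^1(\mathbb R^d)$, it belongs to $V(\Omega)$ [18, Chapter I, Theorems 1.4 and 1.6]. So weak limits of elements of $H(\Omega_n)$ or $V(\Omega_n)$ lie in $H(\Omega)$ or $V(\Omega)$, respectively.

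It follows that $P_{\Omega_n}u_0\rightharpoonup P_\Omega u_0$. The convergence is strong because $\|P_{\Omega_n}u_0\|^2=(P_{\Omega_n}u_0,u_0)$.

**Lemma 4.1.** *Let $\Omega_n\to\Omega$, and let $x_n:[0,\infty)\to H(\Omega_n)$ be weakly continuous. Suppose that, for every $T$:*

- *$(x_n)$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1_0(\mathcal D))$;*
- *for each $\varphi\in\mathcal V(\Omega)$, the functions $(x_n,\varphi)$ with $n$ large are equi-Lipschitz on $[0,T]$.*

*Then a subsequence converges to a weakly continuous $x:[0,\infty)\to H(\Omega)$ with $x\in L^2_{\rm loc}([0,\infty);V(\Omega))$. The convergence is weak in $L^2(0,T;H^1)$ and strong in $L^2(0,T;L^2)$. Moreover $x_n(t)\to x(t)$ weakly in $L^2$ for all $t$, and strongly for almost all $t$.*

*Proof.* Apply the Arzelà–Ascoli theorem to countably many $\varphi$ dense in $H(\Omega)$. All weak cluster points of $x_n(t)$ lie in $H(\Omega)$, so $x_n(t)\rightharpoonup x(t)$ for all $t$, with $x$ weakly continuous. Then $x_n\to x$ in $L^2(0,T;H^{-1}(\mathcal D))$ by dominated convergence. The inequality $\|z\|^2\le\|z\|_{H^{-1}}\|\nabla z\|$ gives strong convergence in $L^2(0,T;L^2)$. A further extraction gives the rest. ∎

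Define $G_\Omega:H^{-1}(\mathcal D)\to V(\Omega)$ by $\nu(\nabla G_\Omega g,\nabla\varphi)=\langle g,\varphi\rangle$ for all $\varphi\in V(\Omega)$. The steady states in $\Omega$ are exactly the zeros in $L^4(\mathcal D)$ of
$$\Phi(\Omega,x)=x-G_\Omega\big(f-\gamma\operatorname{div}(x\otimes x)\big).$$

**Proposition 4.2.** *(i) Let $\Omega_n\to\Omega$, and let $u_n$ be Leray–Hopf solutions in $\Omega_n$ with $u_n(0)\to a$ in $L^2$. Then a subsequence converges, as in Lemma 4.1, to a Leray–Hopf solution in $\Omega$ with initial value $a$.*

*(ii) The map $\Omega\mapsto G_\Omega$ is continuous in the norm of $\mathcal L(H^{-1},L^4)$. The set of steady pairs is compact in $\mathcal O\times H_0^1(\mathcal D)$.*

*Proof.* (i) Lemma 4.1 applies by (3.2) and (3.3), and (3.2) passes to the limit. Inequality (3.3) passes to the limit by lower semicontinuity whenever $s$ is good for all $u_n$ and $u_n(s)\to u(s)$ strongly. This includes $s=0$ and almost every $s>0$.

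(ii) Let $\Omega_n\to\Omega$ and $g_n\rightharpoonup g$ in $H^{-1}$. Testing with $\mathcal V(\Omega)$ shows that $G_{\Omega_n}g_n\rightharpoonup G_\Omega g$ in $H_0^1(\mathcal D)$. The convergence is therefore strong in $L^4$. The same holds for $G_\Omega g_n$, which proves norm continuity.

If $g_n\to g$ strongly, the identity $\nu\|\nabla G_{\Omega_n}g_n\|^2=\langle g_n,G_{\Omega_n}g_n\rangle$ gives strong convergence in $H^1$. By (3.4), any sequence of steady pairs has a subsequence converging in $\mathcal O\times L^4$. Apply the last observation to $g_n=f-\gamma\operatorname{div}(v_n\otimes v_n)$. ∎

**Theorem 4.3.** *Problems (2.3) and (2.4) have minimizers, and the set of optimal steady pairs is compact.*

*Proof.* Use Proposition 4.2, the weak lower semicontinuity of $J_T$ on $L^2(0,T;H^1)$, and the continuity of $\ell$ on $H^1$. ∎

The next two definitions do not require (C).

A steady pair $(\Omega,v)$ is *linearly stable* if there are $N,\alpha>0$ such that $\|\xi(t)\|\le Ne^{-\alpha t}\|\xi(0)\|$ for all weak solutions $\xi\in L^2_{\rm loc}([0,\infty);V(\Omega))$ of
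$$\partial_t\xi-\nu\Delta\xi+\gamma(v\cdot\nabla)\xi+\gamma(\xi\cdot\nabla)v+\nabla\pi=0.\tag{4.1}$$

A set $\mathcal U\subset\mathcal O\times L^2(\mathcal D)$ is a *trap* if there are $M,\mu>0$ with the following property. For each Leray–Hopf solution $u$ in $\Omega$ with $(\Omega,u(0))\in\mathcal U$, there is a steady state $v$ in $\Omega$ such that
$$\|u(t)-v\|^2+\int_t^\infty\|\nabla(u-v)\|^2\le Me^{-2\mu t}\qquad(t\ge0).\tag{4.2}$$
A finite union of traps is a trap.

**Proposition 4.4.** *Let $(\Omega_0,v_0)$ be linearly stable. For $\Omega$ near $\Omega_0$ there are steady states $v_\Omega$, depending continuously on $\Omega$ in $L^4$, with $v_{\Omega_0}=v_0$. For some $r>0$, the open set*
$$\mathcal U=\{(\Omega,a):\rho(\Omega,\Omega_0)<r,\ \|a-v_\Omega\|<r\}$$
*is a trap, with $v=v_\Omega$ in (4.2).*

*Proof.* By Proposition 4.2, $\Phi$ and $D_x\Phi$ are jointly continuous. The operator $D_x\Phi(\Omega_0,v_0)$ is a compact perturbation of the identity on $L^4$. Its kernel consists of time-independent solutions of (4.1), so it is invertible. The implicit function theorem, with parameter in a metric space, gives $v_\Omega$.

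Choose $\tau\ge1$ with $Ne^{-\alpha\tau}\le1/4$. We claim that the following holds for small $r$: if $(\Omega,u(0))\in\mathcal U$, there is a good time $s\in[\tau,\tau+1]$ with
$$\|u(s)-v_\Omega\|\le\tfrac12\|u(0)-v_\Omega\|.\tag{4.3}$$

Otherwise there are counterexamples $(\Omega_n,u_n)$ with $\Omega_n\to\Omega_0$ and $\epsilon_n=\|u_n(0)-v_{\Omega_n}\|\to0$. By (3.6), $\epsilon_n>0$, and $\xi_n=(u_n-v_{\Omega_n})/\epsilon_n$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$ for each $T$. For $\varphi\in\mathcal V(\Omega_0)$ and large $n$,
$$\tfrac d{dt}(\xi_n,\varphi)=\nu(\xi_n,\Delta\varphi)+\gamma b(v_{\Omega_n},\varphi,\xi_n)+\gamma b(\xi_n,\varphi,v_{\Omega_n})+\gamma\epsilon_nb(\xi_n,\varphi,\xi_n).$$
Lemma 4.1 gives a limit $\xi$ that solves (4.1) for $(\Omega_0,v_0)$ and has $\|\xi(0)\|\le1$. Since (4.3) fails at almost every $s\in[\tau,\tau+1]$,
$$\frac14\le\lim_n\int_\tau^{\tau+1}\|\xi_n\|^2=\int_\tau^{\tau+1}\|\xi\|^2\le\frac1{16}.$$
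This contradiction proves the claim.

Iterating (4.3) gives good times $s_k$ with $s_0=0$, $\tau\le s_{k+1}-s_k\le\tau+1$ and $\|u(s_k)-v_\Omega\|\le2^{-k}r$. Apply (3.6) on each $[s_k,s_{k+1}]$, use (3.4), and sum. This gives (4.2) with $\mu=\log2/(\tau+1)$. ∎

## 5. Proof of the expansion (2.5)

Put
$$S_T(u)=\int_0^T(\ell(u)-J_s^*)\,dt,\qquad S_T^*=T(J_T^*-J_s^*).$$
Let $\mathcal F$ be the set of admissible flows $(\Omega,u)$ such that $u(t)\to v$ in $L^2$ for an optimal steady pair $(\Omega,v)$. On $\mathcal F$ we consider the transient cost
$$K(\Omega,u)=\int_0^\infty(\ell(u)-J_s^*)\,dt.$$
All three theorems are derived from the following property.

**(P)** There are a trap $\mathcal U$ and $\eta,T_0>0$ such that, whenever $(\Omega,u)$ is admissible, $T\ge T_0$ and $J_T(u)\le J_s^*+\eta$, we have $(\Omega,u(s))\in\mathcal U$ at some good time $s\le T$.

**Proposition 5.1.** *Assume (P).*

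*(i) The limit $\kappa=\lim_{T\to\infty}S_T^*$ exists in $(-\infty,+\infty]$. If it is finite, (2.5) holds.*

*(ii) If (C) also holds, then $\kappa$ is finite if and only if $\mathcal F\ne\emptyset$. In that case the integral $K$ converges absolutely on $\mathcal F$, and $\kappa=\min_{\mathcal F}K$.*

*Proof.* For an admissible flow, let $\theta\in[0,\infty]$ be the infimum of the good times at which it lies in $\mathcal U$. If $\theta<\infty$, the flow tends to a steady state $v$, and we put $\sigma=\ell(v)-J_s^*\ge0$. By (3.4),
$$|\ell(u)-\ell(v)|\le c\big(\|\nabla(u-v)\|+\|\nabla(u-v)\|^2\big).$$
Use (4.2) from good times in $\mathcal U$ tending to $\theta$. Applying the Cauchy–Schwarz inequality on unit intervals and summing, we get
$$\int_T^\infty|\ell(u)-\ell(v)|\,dt\le Ce^{-\mu(T-\theta)}\qquad(T\ge\theta),\tag{5.1}$$
with $C$ independent of the flow. Hence
$$|S_{T'}(u)-S_T(u)-(T'-T)\sigma|\le Ce^{-\mu(T-\theta)}\qquad(\theta\le T\le T').\tag{5.2}$$

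For $T<\theta$, property (P) and $\ell\ge0$ give $S_T(u)\ge\eta T-(J_s^*+\eta)T_0$. This extends to $T=\theta$ by continuity. Together with (5.2), it shows that every admissible flow satisfies
$$S_T(u)\ge\eta\min(T,\theta)-C'\qquad(T\ge0).\tag{5.3}$$

(i) By (5.3), $\kappa:=\liminf S_T^*>-\infty$. There is nothing more to prove if $\kappa=+\infty$. Otherwise choose $T_n\to\infty$ and admissible flows $(\Omega_n,u_n)$ with $S_{T_n}(u_n)\to\kappa$. By (5.3), there is $\Theta$ such that $\theta_n\le\Theta$ for large $n$. For $\Theta\le T\le T_n$, (5.2) gives
$$S_T(u_n)+(T_n-T)\sigma_n\le S_{T_n}(u_n)+Ce^{-\mu(T-\Theta)}.\tag{5.4}$$
Since $S_T^*\le S_T(u_n)$ and $\sigma_n\ge0$, letting $n\to\infty$ yields $S_T^*\le\kappa+Ce^{-\mu(T-\Theta)}$. Hence $S_T^*\to\kappa$. By (3.4), $S_T^*$ is bounded on bounded intervals, so (2.5) follows. Taking $T=T_n/2$ in (5.4) also shows that
$$T_n\sigma_n\to0.\tag{5.5}$$

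(ii) Let $(\Omega,u)\in\mathcal F$ have limit $v$. By (3.6), $\int_t^{t+1}\|\nabla(u-v)\|^2\to0$, so $J_T(u)\to J_s^*$. Then (P) gives $\theta<\infty$, and $\sigma=0$. By (5.1), $K(\Omega,u)$ converges absolutely, and
$$\kappa\le\lim_{T\to\infty} S_T(u)=K(\Omega,u)<\infty.$$

Conversely, let $\kappa$ be finite, and take the flows $u_n$ from (i), with steady limits $v_n$. By Proposition 4.2, a subsequence of $(\Omega_n,u_n)$ converges to an admissible flow $(\Omega,u)$, and $(\Omega_n,v_n)$ converges to a steady pair $(\Omega,v)$. This pair is optimal by (5.5).

Lower semicontinuity gives $\|u(t)-v\|^2\le Me^{-2\mu(t-\Theta)}$ for $t>\Theta$, so $(\Omega,u)\in\mathcal F$. Applied to (5.4), it also gives $S_T(u)\le\kappa+Ce^{-\mu(T-\Theta)}$. Hence $K(\Omega,u)\le\kappa$. ∎

We first treat the range of forces considered in [17].

**Theorem 5.2.** *Let $\mathcal O$ be any family of open sets as in Section 2. Suppose there is $\delta>0$ such that each $\Omega\in\mathcal O$ has a steady state $v$ with*
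$$\nu\|\nabla w\|^2+\gamma b(w,v,w)\ge\delta\|\nabla w\|^2\qquad\text{for all }w\in V(\Omega).\tag{5.6}$$
*Then (2.5) holds for all $u_0\in L^2(\mathcal D;\mathbb R^d)$ and all $u_D\in Y$.*

*Proof.* Let $u$ be a Leray–Hopf solution and $w=u-v$. By (3.5), for good $s$ and $t\ge s$,
$$\|w(t)\|^2+2\delta\int_s^t\|\nabla w\|^2\le\|w(s)\|^2.$$
Then (3.7) gives $\|w(t)\|\le e^{-\mu t}\|w(0)\|$ with $\mu=\delta/c_P^2$. It follows that $2\delta\int_t^\infty\|\nabla w\|^2\le e^{-2\mu t}\|w(0)\|^2$ for good $t$, and by continuity for all $t$.

Thus $v$ is the only steady state in $\Omega$, and $\mathcal O\times\{\|a\|\le\|u_0\|\}$ is a trap. So (P) holds, with $\theta=0$ for every admissible flow. By (5.2), $S_T(u)\le T\sigma+C$. The infimum of $\sigma$ over all shapes is zero, so $S_T^*\le C$. Proposition 5.1 concludes the proof. ∎

The assumption in [17] is $d=2$ and $2^{1/2}\gamma\tilde c^{\,2}\|f\|<\nu^2$, where $\tilde c$ is a Poincaré constant common to all shapes. By Ladyzhenskaya's inequality, it implies (5.6) with $\delta=\nu-2^{1/2}\gamma\tilde c^{\,2}\|f\|/\nu$.

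From now on the force is arbitrary. The next lemma turns information on $\omega$ into information on the whole flow.

**Lemma 5.3.** *Assume (C). Let $y\in Y$ and $T_n\to\infty$, and let $(\Omega_n,u_n)$ be admissible flows with*
$$\frac1{T_n}\int_0^{T_n}|u_n-y|_Y^2\,dt\to0.\tag{5.7}$$
*Then, along a subsequence, there are good times $t_n\le T_n$ such that $(\Omega_n,u_n(t_n))$ converges in $\mathcal O\times L^2$ to a steady pair with profile $y$.*

*Proof.* By (5.7), there are intervals $[s_n,s_n+2]\subset[0,T_n]$ on which the integral of $|u_n-y|_Y^2$ tends to zero. By (3.4), choose good times $t_n\in[s_n,s_n+1]$ with $u_n(t_n)\in V(\Omega_n)$ and $\|\nabla u_n(t_n)\|^2\le R+1$.

Along a subsequence, $\Omega_n\to\Omega$ and $u_n(t_n)\to a$ in $L^2$, with $a\in V(\Omega)$. By Proposition 4.2, a further subsequence of $u_n(t_n+\cdot)$ converges to a Leray–Hopf solution $u$ with $u(0)=a$. We have $u(t)|_\omega=y$ for almost every $t\in[0,1]$, and hence for all such $t$ by weak continuity. By Proposition 3.3, $a$ is a steady state. ∎

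**Theorem 5.4.** *Assume (C), and let $\nu,\gamma,f,u_0$ be arbitrary. There is a set $\mathcal N\subset Y$, covered by countably many Lipschitz hypersurfaces and in particular meagre, such that the following holds for every $u_D\notin\mathcal N$.*

*(i) Suppose $J_T^*\to J_s^*$. Then all optimal steady pairs have the same profile $y$. Minimizers $(\Omega_T,u_T)$ of (2.3) satisfy $\frac1T\int_0^T|u_T-y|_Y^2\,dt\to0$. Every cluster point of $\Omega_T$ as $T\to\infty$ is an optimal stationary shape.*

*(ii) Suppose the optimal steady pairs are linearly stable. Then the following are equivalent:*

- *(a) $J_T^*-J_s^*=O(1/T)$ as $T\to\infty$;*
- *(b) the expansion (2.5) holds;*
- *(c) $\liminf_{T\to\infty}J_T^*\ge J_s^*$ and $\mathcal F\ne\emptyset$.*

*Proof.* **1. The exceptional set.** Write the dependence on the target $z\in Y$ explicitly, and put
$$m(z)=\min\Big\{J_s^*(z),\ \liminf_{T\to\infty}J_T^*(z)\Big\}.$$
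After subtracting $|z|_Y^2$, the cost of each steady pair or admissible flow is an affine function of $z$. By (3.4), its coefficients are bounded uniformly for $T\ge1$. Infima and lower limits preserve concavity and a common Lipschitz bound. Hence $m(z)-|z|_Y^2$ is concave and Lipschitz.

By Zajíček's theorem [20], a continuous convex function on a separable Banach space is Gâteaux differentiable outside countably many Lipschitz hypersurfaces. These are graphs of Lipschitz functions over closed hyperplanes. Let $\mathcal N$ be the set where $m$ is not Gâteaux differentiable.

**2. Nearly optimal flows do not oscillate on $\omega$.** Let $z=u_D\notin\mathcal N$, and suppose $\liminf J_T^*\ge J_s^*$, so that $m(z)=J_s^*$. Let $y$ be the profile of an optimal steady pair. For every $h\in Y$,
$$m(z+h)\le|y-z-h|_Y^2=m(z)-2(y-z,h)_Y+|h|_Y^2.$$
Replacing $h$ by $th$ and letting $t\to0^\pm$ gives $m'(z)=-2(y-z)$. In particular $y$ is unique.

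Now let $T_n\to\infty$, and let $(\Omega_n,u_n)$ be admissible flows with
$$\limsup_nJ_{T_n}(u_n)\le J_s^*.\tag{5.8}$$
The averages $\bar u_n=T_n^{-1}\int_0^{T_n}u_n|_\omega\,dt$ are bounded in $Y$. Let $\bar y$ be a weak cluster point. Using these flows as competitors for the target $z+h$ gives
$$m(z+h)\le m(z)-2(\bar y-z,h)_Y+|h|_Y^2.$$
Hence $m'(z)=-2(\bar y-z)$, so $\bar y=y$. Therefore $\bar u_n\rightharpoonup y$. In the identity
$$\frac1{T_n}\int_0^{T_n}|u_n-y|_Y^2\,dt=J_{T_n}(u_n)-J_s^*-2(\bar u_n-y,y-z)_Y,$$
the right side has nonpositive upper limit. So (5.8) implies (5.7). Applying this and Lemma 5.3 to minimizers proves (i).

**3. Verification of (P).** Each of (a), (b) and (c) implies $\liminf J_T^*\ge J_s^*$, so we may assume this inequality. By Theorem 4.3 and Proposition 4.4, finitely many open traps cover the optimal steady pairs. Let $\mathcal U$ be their union.

Suppose (P) fails for $\mathcal U$. Then there are $T_n\to\infty$ and admissible flows satisfying (5.8) that avoid $\mathcal U$ at all good times up to $T_n$. By Step 2 and Lemma 5.3, along a subsequence and at some good times $t_n\le T_n$, these flows approach a steady pair with profile $y$. That pair is optimal, so it lies in the open set $\mathcal U$. This is a contradiction.

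Hence (P) holds, and Proposition 5.1 gives the equivalence. ∎

Near a reachable target, neither the exceptional set nor the condition on $\liminf J_T^*$ is needed.

**Theorem 5.5.** *Assume (C), and let the force be arbitrary. Let $(\Omega_0,v_0)$ be a linearly stable steady pair with profile $y$. Suppose that*

- *(a) every admissible flow in $\Omega_0$ tends to $v_0$ in $L^2$;*
- *(b) no other steady pair has profile $y$.*

*Then (2.5) holds for all $u_D$ in a neighbourhood of $y$ in $Y$.*

*Condition (b) is automatic if $\omega$ is connected, $f$ has compact support in $\omega$, and $v_0$ does not vanish identically on any nonempty open subset of $\Omega_0$.*

*Proof.* **1. Verification of (P).** Let $\mathcal U$ be the trap of Proposition 4.4. By Lemma 5.3 and (b), there are $\epsilon,T_0>0$ with the following property. Any admissible flow with $\frac1T\int_0^T|u-y|_Y^2\,dt\le9\epsilon^2$ and $T\ge T_0$ lies in $\mathcal U$ at some good time $s\le T$.

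Let $|u_D-y|_Y\le\epsilon$, so that $J_s^*\le\epsilon^2$. If $J_T(u)\le J_s^*+3\epsilon^2$, the triangle inequality gives $\frac1T\int_0^T|u-y|_Y^2\,dt\le9\epsilon^2$. Thus (P) holds with $\eta=3\epsilon^2$.

**2. The set $\mathcal F$ is nonempty for targets near $y$.** Suppose it is empty for targets $z_n\to y$, and let $(\Omega_n,v_n)$ be optimal for $z_n$. Then $|v_n-y|_Y\le2|z_n-y|_Y\to0$. Compactness and (b) give $(\Omega_n,v_n)\to(\Omega_0,v_0)$. Proposition 4.4, applied to the constant solution $v_n$, shows that $v_n=v_{\Omega_n}$ for large $n$.

Take admissible flows $u_n$ in $\Omega_n$. A subsequence converges to an admissible flow $u$ in $\Omega_0$. By (a), we can choose a time $s$ that is good for all $u_n$, with $(\Omega_0,u(s))\in\mathcal U$ and $u_n(s)\to u(s)$ in $L^2$. For large $n$ we then have $(\Omega_n,u_n(s))\in\mathcal U$, so $u_n(t)\to v_n$ as $t\to\infty$. This contradicts the choice of $z_n$. Proposition 5.1 now gives (2.5).

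**3. The criterion for (b).** We adapt the usual uniqueness argument for inverse obstacle problems; compare [2]. Let $(\Omega,v)$ have profile $y$, and let $W$ be the component of $\Omega\cap\Omega_0$ containing $\omega$. By Lemma 3.2, $v=v_0$ in $W$.

We claim that $\chi_Wv_0\in H_0^1(W)$. Choose $\varphi_k\in C_c^\infty(\Omega)$ and $\psi_k\in C_c^\infty(\Omega_0)$ converging in $H^1$ to $|v|$ and $|v_0|$. Truncate the components of $v_0$ at $\pm\min(\varphi_k^+,\psi_k^+)$ and restrict them to $W$. The resulting fields have compact support in $W$, are bounded in $H^1$, and tend to $\chi_Wv_0$ in $L^2$. This proves the claim.

Hence $\phi=(1-\chi_W)v_0$ lies in $V(\Omega_0)$, with $\nabla\phi=(1-\chi_W)\nabla v_0$. Testing the equation of $v_0$ with $\phi$ gives
$$\nu\|\nabla\phi\|^2=(f,\phi)-\gamma b(\phi,\phi,\phi)=0.$$
So $v_0=0$ outside $W$. The same argument applies to $v$, and therefore $v=v_0$ almost everywhere in $\mathbb R^d$.

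In particular $v_0$ vanishes on the open set $\Omega_0\setminus\overline\Omega$. This set must be empty, so $\Omega_0\subset\Omega$. If the inclusion is strict, connectedness gives a ball $B\subset\Omega$ centred on $\partial\Omega_0$ and disjoint from the support of $f$. Since $v=0$ on $B\setminus\overline{\Omega_0}$, Lemma 3.2 with $a=\gamma v$ and $Q=0$ gives $v=0$ on $B$. Then $v_0=0$ on $B\cap\Omega_0$, which is excluded. Thus $(\Omega,v)=(\Omega_0,v_0)$. ∎

The second term of the expansion determines which stationary optima can appear in the limit.

**Corollary 5.6.** *Assume (C), and suppose that (2.5) holds by Theorem 5.2, 5.4(ii) or 5.5. Let $(\Omega_T,u_T)$ minimize (2.3). Then:*

*(i) $\kappa=\min_{\mathcal F}K$, and every cluster point of $\Omega_T$ as $T\to\infty$ is the shape of a minimizer of $K$ in $\mathcal F$;*

*(ii) for large $T$, the flow $u_T$ tends to a steady state $v_T$ in $\Omega_T$, and $\ell(v_T)-J_s^*=o(1/T)$.*

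*Proof.* Property (P) was verified in each case. For any $T_n\to\infty$, the minimizers satisfy $S_{T_n}(u_{T_n})\to\kappa$. They can therefore serve as the flows $u_n$ in the proof of Proposition 5.1. The last part of that proof gives (i). The bound $\theta_n\le\Theta$ and (5.5) give (ii). ∎

## 6. Examples

### 6.1. The order $1/T$ is optimal

Let $\mathcal O$ be any family, and choose $0\ne y\in\mathcal V(\omega)$. Put
$$f=-\nu\Delta y+\gamma(y\cdot\nabla)y,\qquad u_D=y,\qquad u_0=0.$$
Then $y$ is a steady state in every shape, so $J_s^*=0$.

By (3.2) and (3.4), there is $L>0$ such that $|(u(t),y)|\le Lt$ for all admissible flows. For $t\le t_1=\|y\|^2/(2L)$, this gives $\|u(t)-y\|_{L^2(\omega)}\ge\|y\|/2$. Hence
$$J_T^*-J_s^*\ge\frac{\nu t_1\|y\|^2}{4T}\qquad(T\ge t_1).$$
Scaling $y$ makes $f$ as small as we wish. So $\kappa>0$ occurs under the hypotheses of [17].

### 6.2. Arbitrarily large Reynolds numbers

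Let $\nu=\gamma=1$, $\omega=B_{1/2}$ and $\mathcal D=B_2$, where $B_r$ is the ball of radius $r$ about the origin. Let $\mathcal O$ satisfy (C) and contain $B_1$.

Choose a smooth odd function $\zeta$ with $0\le\zeta'\le2$, $\zeta>0$ on $(0,\infty)$ and $\zeta=1$ on $[1,\infty)$. Write $x^\perp=(-x_2,x_1)$ if $d=2$, and $x^\perp=(-x_2,x_1,0)$ if $d=3$. For any $\Lambda\ge1$, put $\epsilon=1/(16\Lambda)$ and
$$U(x)=\Lambda\,\zeta\Big(\frac{1-|x|}\epsilon\Big)x^\perp,\qquad f=-\Delta U+(U\cdot\nabla)U.$$
Then $v_0=U|_{B_1}$ is a steady state in $B_1$. It is a rigid rotation of angular speed $\Lambda$, cut off in a thin layer as in Hopf's classical construction.

Rigid rotations have no strain, so
$$b(w,U,w)=-\frac\Lambda\epsilon\int\zeta'\Big(\frac{1-|x|}\epsilon\Big)\frac{w\cdot x}{|x|}\,(w\cdot x^\perp)\,dx.\tag{6.1}$$
For $w\in V(B_1)$, Hardy's inequality $\int_{B_1}|w|^2(1-|x|)^{-2}\le4\|\nabla w\|^2$ gives
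$$|b(w,v_0,w)|\le8\Lambda\epsilon\|\nabla w\|^2=\tfrac12\|\nabla w\|^2.$$
So (5.6) holds in the shape $B_1$. Thus $v_0$ is linearly stable and attracts all Leray–Hopf solutions in $B_1$.

If a steady pair $(\Omega,v)$ has profile $U|_\omega$, Lemma 3.2 gives $v=U$ in $\Omega$. Then $U=0$ on $\partial\Omega$. The zeros of $U$ are $\partial B_1$ and the set $\{x^\perp=0\}$, which has codimension two. Since $\Omega$ is Lipschitz, $\partial\Omega\subset\partial B_1$, and so $\Omega=B_1$.

Theorem 5.5 therefore gives (2.5) for every $\Lambda$, every $u_0$, and all targets in a neighbourhood of $U|_\omega$ depending on these data.

This example lies outside the range of Theorem 5.2. Let $d=2$ and $B_{3/2}\in\mathcal O$. The convective term of a circular flow is a gradient, so $v_1=U+\Lambda x^\perp$ is a steady state in $B_{3/2}$. Take $w\in\mathcal V(B_{3/2})$ whose stream function equals $\sin\vartheta-(r-1)\cos\vartheta$ near the unit circle, in polar coordinates $(r,\vartheta)$. By (6.1),
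$$\Lambda^{-1}b(w,v_1,w)\to-2\int_0^{2\pi}\cos^2\vartheta\,d\vartheta=-2\pi\qquad(\Lambda\to\infty).$$
So $v_1$ violates (5.6) for large $\Lambda$. Since (5.6) implies uniqueness, no steady state in $B_{3/2}$ satisfies it.

## 7. Conclusion

Under the hypotheses of [17], the gap between the dynamic and stationary optimal values is $O(1/T)$, this order is attained, and $T(J_T^*-J_s^*)$ converges. The same expansion holds for three-dimensional Leray–Hopf solutions. For large forces and generic targets with linearly stable optima, it is equivalent to two qualitative conditions. On compact families, the limit shapes minimize the transient cost among the stationary optima reached from the initial velocity.

For large forces the constants come from compactness and are not explicit. We do not know whether the exceptional set of Theorem 5.4 can be removed, or which rates occur when an optimal steady state is not linearly stable. Time-dependent forces and time-dependent shapes are not treated here.
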